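\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\rrow}{\operatorname{rank}_{\rm row}}
\newcommand{\rcol}{\operatorname{rank}_{\rm col}}
\newcommand{\rlog}{\operatorname{rank}_{\rm log}}
\newcommand{\nrow}{\operatorname{null}_{\rm row}}
\newcommand{\ncol}{\operatorname{null}_{\rm col}}
\newcommand{\nlog}{\operatorname{null}_{\rm log}}
\newcommand{\eps}{\varepsilon}

\title{Necessary and Sufficient Conditions for Time-Invariant LU Factorization of Rank Deficient Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

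\begin{document}
\maketitle

\begin{abstract}
We determine when a bounded, doubly infinite block Toeplitz matrix with finite blocks is a product $LU$ of bounded lower and upper triangular block Toeplitz matrices. No assumption is made on the rank or smoothness of its symbol. This is the Douglas--Rudin problem, solved by Bourgain for scalar symbols and by Barclay for square symbols with log-integrable determinant. The general answer is an inequality between three nullities, of the same form as the Okunev--Johnson--Darve condition for finite matrices. We find the smallest inner block size, and show that it is attained with $\|L\|\|U\|$ arbitrarily close to the norm of the matrix. We also characterize factorizations with a unit triangular factor, and indefinite Hermitian factorizations. These results rest on a theorem about arbitrary finite systems of Hermitian quadratic equations on the circle: if there is a bounded measurable solution whose degree of degeneracy has an integrable logarithm, then there is a bounded analytic solution. The proofs establish existence and do not give an algorithm.
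\end{abstract}

\noindent\textbf{Keywords:} LU factorization, Rank-deficient systems, Block Toeplitz matrices, Douglas--Rudin problem, Spectral factorization, Nullity

\bigskip

The existence of an LU factorization without permutations is well understood for finite matrices. Okunev and Johnson~\cite{OJ} found a rank criterion that covers singular matrices. Darve~\cite{Darve} expressed it as
\begin{equation}\label{eq:finite}
\operatorname{null}(A[1{:}k,1{:}k])\le \operatorname{null}(A[:,1{:}k])+\operatorname{null}(A[1{:}k,:]^T)\qquad\text{for all }k,
\end{equation}
and showed that $L$ can be unit triangular exactly when the left side always equals the first term on the right. See~\cite{Okunev} for a proof by rank profiles.

One of Darve's reasons for forbidding permutations is that the index may be time, as in time series and signal processing. A stationary system, however, has no first time step, and its factors should be stationary too. Its matrix is $(A_{i-j})_{i,j\in\Z}$, with blocks of size $m\times n$. There is no first pivot at which elimination or induction could start. This paper finds the condition that replaces~\eqref{eq:finite} for such matrices.

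We identify the matrix with its symbol $A(z)=\sum_kA_kz^k$ on the unit circle $\T$. The matrix is bounded on $\ell^2$ exactly when $A\in L^\infty$, and its norm is $\|A\|_\infty$. It is also block lower triangular exactly when $A\in H^\infty$. An \emph{LU factorization of inner size $d$} is therefore an identity
\begin{equation}\label{eq:LU}
A=LU,\qquad U=V^*,\qquad L\in H^\infty_{m\times d},\quad V\in H^\infty_{n\times d}.
\end{equation}

For $m=n=d=1$, the question of which symbols have this form was raised by Douglas and Rudin~\cite{DR}. Bourgain~\cite{Bourgain} proved that a nonzero $A$ does if and only if $\log|A|$ is integrable. Barclay~\cite{Barclay} obtained square factors, with norm bounds, for every square symbol such that $\log|\det A|$ is integrable. See~\cite{KRT} for later work on the related approximation problem. Barclay's theorem is the nonsingular case. For singular symbols there is a classical theory of $A=LL^*$ with $A\ge0$~\cite{HL,Helson}; see~\cite{CL} for the rational case. To our knowledge, no criterion for~\eqref{eq:LU} was known for general singular symbols.

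We prove that a square symbol has an LU factorization with square factors if and only if
\[
\nlog(A)\le\ncol(A)+\nrow(A).
\]
The terms on the right count independent null vectors of the leading (half-infinite) column and row blocks, up to filtering. The term on the left counts the singular values of $A(z)$ whose logarithm is not integrable. Definition~\ref{def:ranks} makes this precise.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
$\mu$ & Normalized arc length on $\T$; identities on $\T$ hold almost everywhere\\
$H^2$, $H^\infty$ & Functions in $L^2$, $L^\infty$ whose negative Fourier coefficients vanish\\
$\F$ & Field of quotients $f/g$ with $f,g\in H^\infty$ scalar and $g\ne0$\\
$A^*$ & Conjugate transpose, taken at each point of $\T$\\
$\sigma_j(A)$ & $j$-th largest singular value of $A(z)$, as a function of $z$\\
$\|\cdot\|$ & Euclidean norm of a vector or spectral norm of a matrix\\
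$\|\cdot\|_2$, $\|\cdot\|_\infty$ & Norms in $L^2$ and $L^\infty$\\
log-integrable & Positive almost everywhere, with logarithm in $L^1$\\
\bottomrule
\end{tabular}
\caption{Notation.}
\end{table}

\paragraph{Factorizations and causal sources.} Feed the same $d$ independent white noises into two causal filters $L$ and $V$. The cross-spectral density of the two outputs is $LV^*$. The smallest $d$ in~\eqref{eq:LU} is thus the smallest number of sources that can produce a given cross-spectrum through bounded causal filters. It can be larger than the rank.

The contributions are as follows.
\begin{itemize}
\item Existence: a necessary and sufficient condition for~\eqref{eq:LU}, for every bounded $m\times n$ symbol and every $d$, with factors of nearly optimal norm (Theorem~\ref{thm:main}).
\item Quadratic systems: a Szeg\H{o}-type condition under which a system of Hermitian equations has a bounded analytic solution. It is also necessary when the right-hand sides are independent over $\F$ (Theorem~\ref{thm:system}). The proof does not use the theorems of Bourgain and Barclay.
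\item Sparsity: a sufficient condition for factors with prescribed zeros, which is necessary under a similar independence assumption (Corollary~\ref{cor:sparse}).
\item Unit triangular and Hermitian factorizations: necessary and sufficient conditions in both cases (Theorems~\ref{thm:unit} and~\ref{thm:herm}).
\end{itemize}

\paragraph{Organization of paper.} Section~\ref{sec:classical} lists the results that we quote. Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:unit} and~\ref{sec:herm} treat unit triangular and Hermitian factorizations. The appendix shows that real matrices have real factors.

\section{Classical results}\label{sec:classical}

The first two theorems can be found in~\cite{Garnett} and~\cite{Helson}, respectively.

\begin{theorem}[Outer functions]\label{thm:outer}
If $g\in H^2$ is nonzero, then $|g|$ is log-integrable. Conversely, every bounded log-integrable $\omega$ is the modulus of the \emph{outer function}
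\[
O_\omega(\zeta)=\exp\int\frac{z+\zeta}{z-\zeta}\log\omega(z)\,d\mu(z),
\]
which lies in $H^\infty$ and satisfies $O_\omega(0)=\exp\int\log\omega\,d\mu$. If $f\in H^\infty$ and $f/O_\omega$ is bounded on $\T$, then $f/O_\omega\in H^\infty$.
\end{theorem}

In particular, a nonzero $g\in H^\infty$ equals $\theta O_{|g|}$, where $\theta$ is \emph{inner}: $\theta\in H^\infty$ and $|\theta|=1$ on $\T$. Also, nonzero elements of $\F$ have log-integrable modulus, and the measurable functions on $\T$ form a vector space over $\F$.

\begin{theorem}[Beurling--Lax]\label{thm:BL}
Let $\mathcal M$ be a closed subspace of $H^2(\C^m)$ with $z\mathcal M\subset\mathcal M$. Then $\mathcal M=\Theta H^2(\C^a)$ for some $a\le m$ and some $\Theta\in H^\infty_{m\times a}$ with $\Theta^*\Theta=I$. Any orthonormal basis of $\mathcal M\ominus z\mathcal M$ can serve as the columns of $\Theta$.
\end{theorem}

\begin{theorem}[Edelstein~\cite{Edelstein}]\label{thm:far}
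Let $\mathcal X$ be a nonempty closed bounded subset of a Hilbert space, not necessarily convex. For a dense set of points $c$, the function $f\mapsto\|f-c\|$ attains its maximum on $\mathcal X$.
\end{theorem}

We also use that the eigenvalue and singular value decompositions of a measurable matrix function can be chosen measurably; see~\cite{Azoff}.

\section{General necessary and sufficient condition for a time-invariant LU factorization}\label{sec:main}

Two examples show what a criterion has to detect. First let $\chi$ be the indicator function of a half circle. By Theorem~\ref{thm:outer}, the scalar symbol $\chi$ has no factorization with $d=1$. Adding a zero row and column makes room for square factors. With $g=O_{\sqrt{1+\chi}}$,
\[
\begin{pmatrix}\chi&0\\0&0\end{pmatrix}
=\begin{pmatrix}g&1\\0&0\end{pmatrix}\begin{pmatrix}\bar g&0\\-1&0\end{pmatrix}.
\]

Next consider the smooth rank one symbol
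\begin{equation}\label{eq:example}
A=\begin{pmatrix}1\\ e^{\bar z}\end{pmatrix}\begin{pmatrix}1& e^{z}\end{pmatrix}.
\end{equation}
Transposing this formula gives an LU factorization of $A^T$ with $d=1$. We will see that $A$ itself needs $d=3$, so it has no square factors. Singular values alone therefore cannot decide the question. We need three notions of rank.

\begin{definition}\label{def:ranks}
Let $A\in L^\infty_{m\times n}$.
\begin{itemize}
\item $\rrow(A)$ is the dimension over $\F$ of the span of the rows of $A$.
\item $\rcol(A)=\rrow(A^*)$.
\item $\rlog(A)$ is the number of indices $j$ for which $\sigma_j(A)$ is log-integrable.
\end{itemize}
The nullities are $\nrow=m-\rrow$, $\ncol=n-\rcol$ and $\nlog=n-\rlog$.
\end{definition}

A square summable sequence $x$ is supported on the times $k\le0$ exactly when the row vector $x(z)^*$ is in $H^2$. It is then a null vector of the leading column block exactly when $x^*A^*=0$. So $\ncol(A)$ is the largest number of such null vectors for which the $x^*$ are independent over $\F$. The number $\nrow(A)$ has the same meaning for the leading row block.

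\begin{property}\label{prop:main}
The symbol $A\in L^\infty_{m\times n}$ and the integer $d$ satisfy
\[
\rrow(A)+\rcol(A)-\rlog(A)\le d.
\]
For $m=n=d$, this reads $\nlog(A)\le\ncol(A)+\nrow(A)$.
\end{property}

\subsubsection*{Informal description: shared and private sources}

The filter $L$ needs at least $\rrow(A)$ sources, and $V$ needs at least $\rcol(A)$. If $d$ is smaller than the sum, some sources must be shared. A shared source cannot be nearly silent on too many frequencies, so it produces a log-integrable singular value. This explains necessity.

For sufficiency, we remove the null rows and columns and factor each matrix $A(z)$ separately. Property~\ref{prop:main} leaves just enough room for both factors to have full rank, with log-integrable singular values. These factors are only measurable. The main work is to make them analytic without changing their product.

\subsection{Rank theorems}

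\begin{lemma}\label{lem:minors}
Let $M\in H^\infty_{m\times d}$ have rank $k$ as a matrix over $\F$. Then $\rrow(M)=\rlog(M)=k$, and $M(z)$ has rank $k$ almost everywhere.
\end{lemma}

\begin{proof}
By definition, $\rrow(M)=k$. All minors of size $k+1$ vanish. If $k\ge1$, some minor $\Delta$ of size $k$ is a nonzero element of $H^\infty$. Since $|\Delta|\le\|M\|_\infty^{k-1}\sigma_k(M)$, the function $\sigma_k(M)$ is log-integrable.
\end{proof}

\begin{lemma}[Sylvester's inequality]\label{lem:sylvester}
If $L\in L^\infty_{m\times d}$ and $U\in L^\infty_{d\times n}$, then
\[\rlog(LU)\ge\rlog(L)+\rlog(U)-d.\]
\end{lemma}

\begin{proof}
Let $i=\rlog(L)$ and $j=\rlog(U)$, and assume $i+j>d$. Fix $z$. We have $\|Ux\|\ge\sigma_j(U)\|x\|$ on a subspace $S$ of dimension $j$, and $\|Ly\|\ge\sigma_i(L)\|y\|$ on a subspace $T\subset\C^d$ of dimension $i$. The space $\{x\in S:Ux\in T\}$ has dimension at least $i+j-d$. Hence $\sigma_{i+j-d}(LU)\ge\sigma_i(L)\sigma_j(U)$.
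\end{proof}

\begin{lemma}\label{lem:compress}
Let $a=\rrow(A)$ and $b=\rcol(A)$. There are $\Theta\in H^\infty_{m\times a}$ and $\Xi\in H^\infty_{n\times b}$ with
\[
\Theta^*\Theta=I,\qquad\Xi^*\Xi=I,\qquad A=\Theta\Theta^*A=A\,\Xi\,\Xi^*.
\]
In particular, $\rlog(A)\le\operatorname{rank}A(z)\le\min(a,b)$ almost everywhere.
\end{lemma}

\begin{proof}
Choose a basis of the space of row vectors $y\in\F^m$ with $yA=0$. After clearing denominators, it forms the rows of a matrix $Y\in H^\infty_{(m-a)\times m}$. By Lemma~\ref{lem:minors}, $\ker Y(z)$ has dimension $a$.

Apply Theorem~\ref{thm:BL} to $\mathcal M=\{f\in H^2(\C^m):Yf=0\}$. Since $Y\Theta=0$, the range of $\Theta(z)$ lies in $\ker Y(z)$. The right kernel of $Y$ over $\F$ has a basis of $a$ vectors in $H^\infty$. They belong to $\mathcal M$, and they are independent at almost every $z$ by Lemma~\ref{lem:minors}. So the range of $\Theta(z)$ equals $\ker Y(z)$, which contains the range of $A(z)$. The same argument for $A^*$ gives $\Xi$.
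\end{proof}

\subsection{Necessary condition}\label{sec:necessary}

Suppose $A=LV^*$ as in~\eqref{eq:LU}. If $yL=0$, then $yA=0$. The same holds for $V$ and $A^*$. By Lemma~\ref{lem:minors},
\begin{equation}\label{eq:nec}
\rrow(A)\le\rlog(L),\qquad\rcol(A)\le\rlog(V).
\end{equation}
Lemma~\ref{lem:sylvester} now gives $\rlog(A)\ge\rrow(A)+\rcol(A)-d$, which is Property~\ref{prop:main}.

\subsection{Analytic solutions of Hermitian equations}

For Hermitian $N\times N$ matrices $B_1,\dots,B_s$ and $x\in\C^N$, put
\[
Q(x)=(x^*B_jx)_{j=1}^s\in\mathbb R^s,\qquad G(x)=[B_1x,\dots,B_sx]\in\C^{N\times s}.
\]
The matrix $G(x)$ plays the role of a Jacobian. For $w\in\T$,
\begin{equation}\label{eq:expand}
Q(x+wv)=Q(x)+2\operatorname{Re}\big(w\,G(x)^*v\big)+Q(v).
\end{equation}

\begin{theorem}\label{thm:system}
Let $B_1,\dots,B_s$ be constant Hermitian matrices, and let $y\in L^\infty(\mathbb R^s)$.
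\begin{enumerate}
\item Suppose that $x_0\in L^\infty(\C^N)$ satisfies $Q(x_0)=y$ and that $\sigma_s(G(x_0))$ is log-integrable. Then for every $\eps>0$ there are $f\in H^\infty(\C^N)$ and a scalar inner function $\theta$ such that
\[
Q(f)=y,\qquad\|f-\theta x_0\|_\infty\le\eps.
\]
\item If $y_1,\dots,y_s$ are linearly independent over $\F$, then $Q(f)=y$ has a solution in $H^\infty(\C^N)$ only if such an $x_0$ exists.
\end{enumerate}
\end{theorem}

For the single equation $|f|^2=y$, the hypothesis is Szeg\H{o}'s condition $\log y\in L^1$. The approximation statement without the equations is due to Douglas and Rudin~\cite{DR}.

The proof has two parts. Lemma~\ref{lem:extreme} finds an analytic function whose values cannot be improved by averaging a given cost over a circle. Lemma~\ref{lem:gauge} builds a cost for which every such value solves the equations. The first part borrows two known ideas. Replacing an auxiliary circle variable by a high power of $z$ is used by Bu and Schachermayer~\cite{BS}. Showing that an extremal element is an exact solution, because otherwise one could add an oscillation to it, comes from the theory of differential inclusions; see~\cite{DM}.

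\begin{definition}
A \emph{gauge} is a function $\rho(z,x)$ on $\T\times\C^N$, measurable in $z$ and continuous in $x$, such that
\[
\rho(z,\lambda x)=|\lambda|\rho(z,x)\quad(\lambda\in\C),\qquad\|x\|\le\rho(z,x)\le K(z)\|x\|,
\]
for some log-integrable $K$. A vector $x\ne0$ is \emph{movable at $z$} if there is a $v\in\C^N$ such that $x+wv\ne0$ for all $w\in\T$ and
\begin{equation}\label{eq:movable}
\int\log\rho(z,x+wv)\,d\mu(w)<\log\rho(z,x).
\end{equation}
\end{definition}

A gauge need not be convex. Movability is unchanged when $x$ is multiplied by a nonzero scalar.

\begin{lemma}\label{lem:extreme}
For every gauge there is a nonzero $f\in H^\infty(\C^N)$ such that, for almost every $z$, the vector $f(z)$ is not movable at $z$.
\end{lemma}

\begin{proof}
Let
\[
\mathcal X=\{f\in H^2(\C^N):\rho(z,f(z))\le1\text{ almost everywhere}\}.
\]
Its elements satisfy $\|f\|_\infty\le1$. It is closed in $H^2$, because a convergent sequence has a subsequence that converges almost everywhere. By Theorem~\ref{thm:far}, there are $c\in H^2(\C^N)$ and $f\in\mathcal X$ with
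\begin{equation}\label{eq:farthest}
\|g-c\|_2\le\|f-c\|_2\qquad\text{for all }g\in\mathcal X.
\end{equation}
The set $\mathcal X$ contains $\pm O_{1/K}e_1$, and one of these two functions is farther from $c$ than $0$ is. So $f\ne0$, and hence $f(z)\neq0$ almost everywhere.

Suppose that the conclusion fails for this $f$. For fixed $z$ and $x$, the vectors $v$ in the definition of movability form an open set. Letting $v$ run through a countable dense set, we find one $v$ that works for $x=f(z)$ at all $z$ in a measurable set $E$ of positive measure.

\emph{Step 1: a second variable.} For $z\in E$, let
\[
\alpha(z)=\exp\int\log\rho(z,f(z)+wv)\,d\mu(w)<\rho(z,f(z))\le1.
\]
Let $\psi(z,\cdot)$ be the outer function of $w$ with modulus $\alpha(z)/\rho(z,f(z)+wv)$. Then $\psi(z,0)=1$. Define
\[
\Psi(z,w)=\psi(z,w)\,(f(z)+wv)\quad(z\in E),\qquad\Psi(z,w)=f(z)\quad(z\notin E).
\]
This function is jointly measurable, by the integral formula for outer functions. On $\T^2$ it satisfies $\|\Psi\|\le\rho(z,\Psi)\le1$. For $z\in E$ we have $\rho(z,\Psi)=\alpha(z)$, so $\Psi(z,w)\ne f(z)$. Finally, $\Psi$ is analytic in $w$, with value $f(z)$ at $w=0$. Therefore, in $L^2(\T^2)$,
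\[
\Psi(z,w)=f(z)+\sum_{k\ge1}\Psi_k(z)w^k,\qquad\gamma:=\sum_{k\ge1}\|\Psi_k\|_2^2\in(0,\infty).
\]

\emph{Step 2: oscillation.} Put $u_j(z,w)=\Psi(z,wz^j)$. The map $(z,w)\mapsto(z,wz^j)$ preserves measure, so $\|u_j\|\le\rho(z,u_j)\le1$. Orthogonality of the powers of $w$ gives
\begin{equation}\label{eq:gain}
\|u_j-c\|_{L^2(\T^2)}^2=\|f-c\|_2^2+\gamma.
\end{equation}
Let $P$ be the orthogonal projection onto $H^2$ in the variable $z$, and let $g_j=Pu_j$. Then
\[
\|g_j-u_j\|_{L^2(\T^2)}^2=\sum_{k\ge1}\|(I-P)(z^{jk}\Psi_k)\|_2^2\longrightarrow0\qquad(j\to\infty),
\]
since the $k$-th term tends to zero and is at most $\|\Psi_k\|_2^2$.

\emph{Step 3: return to $\mathcal X$.} Pass to a subsequence along which $g_j-u_j\to0$ almost everywhere and $\|g_j-u_j\|\le D$ for some $D\in L^2(\T^2)$. Each $\rho(z,\cdot)$ is uniformly continuous on bounded sets. Hence
\[
\tau_j(z,w):=\log\max\{1,\rho(z,g_j(z,w))\}\longrightarrow0
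\]
almost everywhere. Also $0\le\tau_j\le\log K+\log(1+D)$. By dominated convergence, $\tau_j\to0$ in $L^1(\T^2)$.

For almost every $w$, let $o_j(\cdot,w)$ be the outer function of $z$ with modulus $e^{-\tau_j}$. Then $|o_j|\le1$ and
\[
\int|o_j(z,w)-1|^2\,d\mu(z)\le2-2o_j(0,w)\le2\int\tau_j(z,w)\,d\mu(z).
\]
So $o_j\to1$ in $L^2(\T^2)$. It follows that $o_jg_j-u_j=o_j(g_j-u_j)+(o_j-1)u_j$ tends to zero in $L^2(\T^2)$. By~\eqref{eq:gain},
\[
\int\|(o_jg_j)(\cdot,w)-c\|_2^2\,d\mu(w)\longrightarrow\|f-c\|_2^2+\gamma.
\]
But $(o_jg_j)(\cdot,w)\in\mathcal X$ for almost every $w$, by homogeneity of $\rho$. This contradicts~\eqref{eq:farthest}.
\end{proof}

In the next lemma the matrices $B_j$, and hence $Q$ and $G$, may depend measurably on $z$.

\begin{lemma}\label{lem:gauge}
Assume $\|G(x)\|\le\|x\|$ for all $x$. Let $p(z)$ be a measurable unit vector, and let $\delta(z)\le1$ be log-integrable, with
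\[
Q(p)=0,\qquad\sigma_s(G(p))\ge\delta.
\]
Put $\Pi=I-pp^*$. Then there is a nonzero $f\in H^\infty(\C^N)$ with $Q(f)=0$ and $\|\Pi f\|\le\delta\|f\|$ almost everywhere.
\end{lemma}

\begin{proof}
We omit $z$ from the notation. Let $\Lambda=(300/\delta)^2$. For $x\ne0$ define
\[
h(x)=\frac{\|Q(x)\|^{1/2}+\|\Pi x\|}{\|x\|},\qquad\rho(x)=\|x\|\min\{e^{\Lambda h(x)},\Lambda^3\},
\]
and let $\rho(0)=0$. This is a gauge with $K=\Lambda^3$. By Lemma~\ref{lem:extreme}, it is enough to show that a unit vector $x$ is movable unless $Q(x)=0$ and $\|\Pi x\|\le\delta$.

Case 1: $e^{\Lambda h(x)}\ge\Lambda^3$. Take $v=\Lambda^2p$. Then $Q(v)=0$, $\Pi v=0$ and $\|x+wv\|\ge\Lambda^2-1$. By~\eqref{eq:expand},
\[
h(x+wv)\le\frac{\sqrt{1+2\Lambda^2}+1}{\Lambda^2-1}\le\frac2\Lambda.
\]
So $\rho(x+wv)\le(\Lambda^2+1)e^2<\Lambda^3=\rho(x)$ for all $w\in\T$, and $x$ is movable.

Case 2: $e^{\Lambda h(x)}<\Lambda^3$. Write $r=\|Q(x)\|^{1/2}$ and $t=\|\Pi x\|$. Then
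\[
r+t<\frac{3\log\Lambda}{\Lambda}\le\frac3{\sqrt\Lambda}=\frac\delta{100}.
\]
In particular $t\le\delta$, so we only need to treat $r>0$. Multiply $x$ by a unimodular scalar so that $p^*x\ge0$. Then $\|x-p\|\le\sqrt2\,t\le\delta/2$, which gives $\sigma_s(G(x))\ge\delta/2$. We can therefore solve
\[
G(x)^*v=\tfrac12Q(x),\qquad\|v\|\le\frac{r^2}\delta\le\frac r{100}.
\]
For this $v$, equation~\eqref{eq:expand} becomes $Q(x+wv)=(1+\operatorname{Re}w)Q(x)+Q(v)$. Since $\|Q(v)\|=\|G(v)^*v\|\le\|v\|^2$, we get
\[
\|Q(x+wv)\|^{1/2}\le r\sqrt{1+\operatorname{Re}w}+\|v\|.
\]
The concavity of the square root now produces a gain:
\[
\int\sqrt{1+\operatorname{Re}w}\;d\mu(w)=\frac{2\sqrt2}\pi<0.91.
\]
We also have $\|\Pi(x+wv)\|\le t+\|v\|$ and $\|x+wv\|\ge1-\|v\|>0$. Hence
\[
\int h(x+wv)\,d\mu(w)\le\frac{0.91r+t+2\|v\|}{1-\|v\|}\le0.91r+t+3\|v\|,
\]
where the last step holds because the fraction is at most $1$. Finally, $\log\|x+wv\|\le\|v\|\le\Lambda\|v\|$. Therefore
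\[
\int\log\rho(x+wv)\,d\mu(w)\le\Lambda(0.91r+t+4\|v\|)\le\Lambda(0.95r+t)<\Lambda(r+t)=\log\rho(x).
\]
So $x$ is movable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
(1) After scaling by constants, we may assume $\|x_0\|_\infty\le1$, $\|G(x)\|\le\|x\|$ and $\eps\le1$. Then $\|y\|\le1$. We make the equations homogeneous by adding one variable:
\[
\widetilde Q(x,\xi)=Q(x)-|\xi|^2y(z),\qquad p=\frac{(x_0,1)}{\sqrt{1+\|x_0\|^2}}.
\]
The associated matrix $\widetilde G(x,\xi)$ is $G(x)$ with the extra row $-\xi y^T$. So
\[
\|\widetilde G(x,\xi)\|\le\|(x,\xi)\|,\qquad\widetilde Q(p)=0,\qquad\sigma_s(\widetilde G(p))\ge\tfrac12\sigma_s(G(x_0)).
\]
Apply Lemma~\ref{lem:gauge} with $\delta=\min\{\sigma_s(G(x_0))/2,\ \eps/10\}$. We obtain a nonzero $(f_1,g)\in H^\infty(\C^{N+1})$ such that $Q(f_1)=|g|^2y$ and
\[
\frac{(f_1,g)}{\|(f_1,g)\|}=\kappa\,(x_0,1)+(\eta_1,\eta_2),\qquad\|(\eta_1,\eta_2)\|\le\delta,\qquad|\kappa|\ge\sqrt{\frac{1-\delta^2}2}\ge0.7.
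\]
Thus $g\ne0$, and
\[
\Big\|\frac{f_1}g-x_0\Big\|=\frac{\|\eta_1-\eta_2x_0\|}{|\kappa+\eta_2|}\le\frac{2\delta}{0.6}\le\eps.
\]
Write $g=\theta O_{|g|}$ and put $f=f_1/O_{|g|}=\theta f_1/g$. This function is bounded, so it is in $H^\infty$ by Theorem~\ref{thm:outer}. It satisfies $Q(f)=y$ and $\|f-\theta x_0\|_\infty\le\eps$.

(2) Let $f\in H^\infty(\C^N)$ be a solution. If $G(f)c=0$ with $c\in\F^s$, then $\sum_jy_jc_j=f^*G(f)c=0$, so $c=0$. Hence $G(f)$ has rank $s$ over $\F$. By Lemma~\ref{lem:minors}, we can take $x_0=f$.
\end{proof}

\subsection{Sufficient condition}

We first apply Theorem~\ref{thm:system} to a matrix product.

\begin{lemma}\label{lem:product}
Let $X\in L^\infty_{a\times d}$ and $Y\in L^\infty_{b\times d}$ have $\rlog(X)=a$ and $\rlog(Y)=b$. For every $\eps>0$ there are $L\in H^\infty_{a\times d}$, $V\in H^\infty_{b\times d}$ and a scalar inner function $\theta$ with
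\[
LV^*=XY^*,\qquad\|L-\theta X\|_\infty\le\eps,\qquad\|V-\theta Y\|_\infty\le\eps.
\]
\end{lemma}

\begin{proof}
Let $x$ list the entries of $(X,Y)$. Each entry of $XY^*$ has the form $x^*Cx$ for a constant matrix $C$. Its real and imaginary parts are the Hermitian forms with matrices $(C+C^*)/2$ and $(C-C^*)/(2i)$. Let $Q$ consist of these $s=2ab$ forms.

Up to a fixed invertible linear map, $G(x)^*v$ lists the numbers $x^*Cv$ and $x^*C^*v$. For $v=(X',Y')$, these are the entries of
\begin{equation}\label{eq:jacobian}
(X'Y^*,\ Y'X^*).
\end{equation}
As a linear map of $(X',Y')$, this has $s$-th singular value $\min\{\sigma_b(Y),\sigma_a(X)\}$, which is log-integrable. So Theorem~\ref{thm:system}(1) applies.
\end{proof}

\begin{theorem}\label{thm:main}
A symbol $A\in L^\infty_{m\times n}$ has an LU factorization~\eqref{eq:LU} of inner size $d$ if and only if Property~\ref{prop:main} holds. In that case, for every $\eps>0$, the factors can be chosen with
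\[\|L\|_\infty\|U\|_\infty\le(1+\eps)\|A\|_\infty.\]
\end{theorem}

\begin{proof}
Necessity was shown in Section~\ref{sec:necessary}. For sufficiency, the case $A=0$ is trivial, so assume $\|A\|_\infty=1$. Let $a=\rrow(A)$, $b=\rcol(A)$ and $\ell=\rlog(A)$. We may assume $d=a+b-\ell$, since zero columns can be added to $L$ and $V$.

By Lemma~\ref{lem:compress}, $A=\Theta\widehat A\,\Xi^*$ with $\widehat A=\Theta^*A\,\Xi$. The $a\times b$ matrix $\widehat A$ has the same nonzero singular values as $A$. Take a measurable singular value decomposition
\[
\widehat A=\sum_{i\le\min(a,b)}\sigma_i\,p_iq_i^*,
\]
where $p_1,\dots,p_a$ and $q_1,\dots,q_b$ are orthonormal bases. Label the standard basis of $\C^d$ as $e_1,\dots,e_a,e'_{\ell+1},\dots,e'_b$. Define
\[
\xi_i=\begin{cases}\sqrt{\sigma_i}\,e_i,&i\le\ell,\\ e_i,&\ell<i\le a,\end{cases}
\qquad
\eta_i=\begin{cases}\sqrt{\sigma_i}\,e_i,&i\le\ell,\\ \sigma_ie_i+\eps e_i',&\ell<i\le b,\end{cases}
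\]
where the term $\sigma_ie_i$ is omitted if $i>a$. Let $X=\sum_{i\le a}p_i\xi_i^*$ and $Y=\sum_{i\le b}q_i\eta_i^*$.

We have $\xi_i^*\eta_j=0$ for $i\ne j$, and $\xi_i^*\eta_i=\sigma_i$ for $i\le\min(a,b)$. So $XY^*=\widehat A$. The $\xi_i$ are mutually orthogonal, and so are the $\eta_i$. Their lengths are thus the singular values of $X$ and $Y$. For $i\le\ell$ these equal $\sqrt{\sigma_i}$, and for $i>\ell$ they are bounded away from zero. All of them are log-integrable. Moreover $\|X\|_\infty\le1$ and $\|Y\|_\infty\le1+\eps$.

Lemma~\ref{lem:product} gives analytic factors $\widehat A=\widehat L\widehat V^*$ with norms at most $1+\eps$ and $1+2\eps$. Take $L=\Theta\widehat L$ and $V=\Xi\widehat V$. The norm bound follows because $\eps$ is arbitrary.
\end{proof}

If $A$ is $n\times n$ and $|\det A|$ is log-integrable, all three ranks equal $n$. We recover the existence theorems of Bourgain and Barclay.

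\begin{corollary}
The smallest inner size is $\rrow(A)+\rcol(A)-\rlog(A)$. Let $r$ be the essential supremum of $\operatorname{rank}A(z)$. A rank-revealing factorization, that is, one with $d=r$, exists if and only if the three ranks are equal.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with the inequalities $\rlog(A)\le r\le\min\{\rrow(A),\rcol(A)\}$ of Lemma~\ref{lem:compress}.
\end{proof}

We can now finish example~\eqref{eq:example}. A relation between its rows would give $y_1+y_2e^{1/z}=0$ on $\T$, with $y_1,y_2\in H^\infty$ and $y_2\ne0$. By boundary uniqueness, this identity would hold for $0<|z|<1$. That is impossible, since $e^{1/z}$ has an essential singularity at $0$. As $A=A^*$, we get $\rrow(A)=\rcol(A)=2$. Since $\rlog(A)=1$, the smallest inner size is $3$.

We add three remarks on the statement of Theorem~\ref{thm:main}.
\begin{itemize}
\item One cannot take $\eps=0$. If $A=2\chi-1$ had scalar factors of norm one, then $L$ and $V$ would be inner and $A=L/V$ would lie in $\F$. But $A^2=1$ and $A\ne\pm1$, which cannot happen in a field.
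\item Replacing $(L,U)$ by $(zL,\bar zU)$ makes the diagonal blocks zero. For square blocks, the same criterion therefore holds if the infinite matrices must be triangular entry by entry.
\item The obstruction comes from requiring time-invariant factors. Take a factorization with $d=m+n$, and choose an injection $\pi:\Z\times\{1,\dots,d\}\to\Z$ with $\pi(k,i)\le k$. Moving column $(k,i)$ of $L$ and row $(k,i)$ of $U$ to time $\pi(k,i)$ gives bounded, time-varying triangular factors of inner size one.
\end{itemize}

\subsection{Sparsity}

Theorem~\ref{thm:system} also allows prescribed zeros in the factors and unspecified entries in $A$. Let $S_1,\dots,S_m$ and $T_1,\dots,T_n$ be subsets of $\{1,\dots,d\}$. Call a pair $(X,Y)$ \emph{admissible} if row $i$ of $X$ is supported in $S_i$ and row $j$ of $Y$ is supported in $T_j$. Let $\Omega$ be the set of specified positions, and put $J_i=\{j:(i,j)\in\Omega\}$ and $I_j=\{i:(i,j)\in\Omega\}$.

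\begin{corollary}\label{cor:sparse}
Suppose that there is a bounded measurable admissible pair with $XY^*=A$ on $\Omega$ and
\[
\rlog(X[I_j,T_j])=|I_j|,\qquad\rlog(Y[J_i,S_i])=|J_i|\qquad\text{for all }i,j.
\]
Then there is an admissible pair $(L,V)$ in $H^\infty$ with $LV^*=A$ on $\Omega$. The converse holds if each of the families $(a_{ij})_{i\in I_j}$ and $(\bar a_{ij})_{j\in J_i}$ is linearly independent over $\F$.
\end{corollary}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:product} with only the allowed unknowns and the specified equations. The map~\eqref{eq:jacobian} splits as a direct sum over the rows of $X'$ and $Y'$. Its summands are right multiplication by $Y[J_i,S_i]^*$ and by $X[I_j,T_j]^*$. So Theorem~\ref{thm:system}(1) applies.

Conversely, a relation over $\F$ between the rows of $L[I_j,T_j]$ gives the same relation between the entries $a_{ij}$, $i\in I_j$. These rows are therefore independent, and the same argument applies to $V[J_i,S_i]$. By Lemma~\ref{lem:minors}, we can take $(X,Y)=(L,V)$.
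\end{proof}

\section{Unit triangular factors}\label{sec:unit}

We call a square factor $L$ \emph{unit lower triangular} if its diagonal block $L(0)$ is the identity. We call $U$ unit upper triangular if $U^*$ is unit lower triangular. The conditions for such factors have the same form as those found by Darve~\cite{Darve} for finite matrices.

\begin{theorem}\label{thm:unit}
A symbol $A\in L^\infty_{n\times n}$ has an LU factorization with $L$ unit lower triangular if and only if
\[\nlog(A)=\ncol(A).\]
In that case $L$ can also be chosen invertible on $\ell^2$. Its inverse need not be triangular.
\end{theorem}

\begin{proof}
\textbf{Necessity.} If $L(0)=I$, then $\det L$ is a nonzero element of $H^\infty$, so $\rlog(L)=n$. Lemma~\ref{lem:sylvester} and~\eqref{eq:nec} give $\rlog(A)\ge\rlog(V)\ge\rcol(A)$. The reverse inequality is in Lemma~\ref{lem:compress}.

\textbf{Sufficiency.} Assume $A\ne0$, and let $b=\rcol(A)=\rlog(A)$. Apply Lemma~\ref{lem:product} to $X=I_n$ and the $b\times n$ matrix $Y=(A\,\Xi)^*$, with $\eps=1/2$. We get $A\,\Xi=L\widehat V^*$, and hence $A=L(\Xi\widehat V)^*$. Since $\|L-\theta I\|_\infty\le1/2$, the factor $L$ is invertible in $L^\infty$.

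It remains to normalize $L(0)$. Suppose $L(0)u=0$ for a unit vector $u$. Let
\[
R=I-\tfrac12\bar z\,uu^*,\qquad R^{-1}=I+\sum_{k\ge1}2^{-k}\bar z^k\,uu^*.
\]
Then $LR\in H^\infty$, because $Lu$ vanishes at $0$. Also $R^{-1}U$ is bounded and upper triangular. So $(LR,R^{-1}U)$ is another LU factorization with an invertible first factor, and
\[
\det(LR)=\frac{z-1/2}z\,\det L.
\]
The order of the zero of the determinant at $0$ has dropped by one. After finitely many steps $L(0)$ is invertible. We then use the factors $L\,L(0)^{-1}$ and $L(0)\,U$.
\end{proof}

\begin{corollary}
A symbol $A\in L^\infty_{n\times n}$ has an LU factorization with $U$ unit upper triangular if and only if $\nlog(A)=\nrow(A)$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:unit} for $A^*$.
\end{proof}

\section{Hermitian factorizations}\label{sec:herm}

For Hermitian $A$, the counterpart of the $LDL^*$ factorization is
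\begin{equation}\label{eq:J}
A=LJL^*,\qquad J=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix},\qquad L\in H^\infty_{n\times(p+q)}.
\end{equation}
The case $q=0$ is spectral factorization, settled in~\cite{WM,HL}. The indefinite case is classical for invertible symbols that have a Wiener--Hopf factorization~\cite{CG}. We allow any bounded Hermitian symbol, including one whose rank and inertia vary with $z$, and we do not require $L$ to be invertible. Let $A_+$ and $A_-$ be the positive and negative parts of $A(z)$.

\begin{theorem}\label{thm:herm}
A Hermitian symbol $A\in L^\infty_{n\times n}$ has a factorization~\eqref{eq:J} if and only if
\[
p\ge\rrow(A)-\rlog(A_-)\qquad\text{and}\qquad q\ge\rrow(A)-\rlog(A_+).
\]
In that case, for every $\eps>0$, one can take $\|L\|_\infty^2\le(1+\eps)\|A\|_\infty$.
\end{theorem}

\begin{proof}
Write $a=\rrow(A)$ and $\ell_\pm=\rlog(A_\pm)$. We may assume $\|A\|_\infty=1$.

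\textbf{Necessity.} Split $L=[L_1,L_2]$ according to $J$. By~\eqref{eq:nec}, $\sigma_a(L)$ is log-integrable. At each $z$, we have $\|L^*x\|\ge\sigma_a(L)\|x\|$ on a subspace of dimension $a$. Its intersection with $\ker L_2^*$ has dimension at least $a-q$, and on this intersection
\[
x^*Ax=\|L^*x\|^2\ge\sigma_a(L)^2\|x\|^2.
\]
The minimax principle gives $\ell_+\ge a-q$. The same argument for $-A$ gives $\ell_-\ge a-p$.

\textbf{Sufficiency.} It is enough to treat $p=a-\ell_-$ and $q=a-\ell_+$. By Lemma~\ref{lem:compress}, $A=\Theta\widehat A\Theta^*$ with $\widehat A=\Theta^*A\Theta$. Let $\lambda_1\ge\dots\ge\lambda_a$ be the eigenvalues of $\widehat A$, with measurable orthonormal eigenvectors $u_i$. Put $\eps_i=\eps$ for $\ell_+<i\le a-\ell_-$, and $\eps_i=0$ otherwise. Define
\[
\alpha_i=\max(\lambda_i,0)+\eps_i,\qquad\beta_i=\max(-\lambda_i,0)+\eps_i.
\]
Then $\alpha_i=0$ for $i>a-\ell_-$, and $\beta_i=0$ for $i\le\ell_+$. Let $X$ have the $p$ columns $\sqrt{\alpha_i}\,u_i$ with $i\le a-\ell_-$, followed by the $q$ columns $\sqrt{\beta_i}\,u_i$ with $i>\ell_+$. We obtain
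\[
XJX^*=\widehat A,\qquad XX^*=\sum_i(|\lambda_i|+2\eps_i)\,u_iu_i^*.
\]
Every $|\lambda_i|+2\eps_i$ is log-integrable. So $\sigma_a(X)$ is log-integrable, and $\|X\|_\infty^2\le1+2\eps$.

Let $Q$ list the diagonal entries of $XJX^*$ and the real and imaginary parts of the entries above the diagonal, so that $s=a^2$. As in Lemma~\ref{lem:product}, $G(X)^*$ is the map $X'\mapsto X'JX^*$, up to a fixed invertible linear map. The $s$-th singular value of $X'\mapsto X'JX^*$ is $\sigma_a(X)$. Theorem~\ref{thm:system}(1) gives $\widehat L\in H^\infty$ with $\widehat LJ\widehat L^*=\widehat A$ and $\|\widehat L\|_\infty\le\|X\|_\infty+\eps$. Take $L=\Theta\widehat L$. The norm bound follows because $\eps$ is arbitrary.
\end{proof}

Table~\ref{tab:summary} collects the criteria.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
Factorization & Necessary and sufficient condition\\
\midrule
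$LU$, inner size $d$ & $\rrow+\rcol-\rlog\le d$\\
$LU$, square factors & $\nlog\le\ncol+\nrow$\\
Unit lower $L$ & $\nlog=\ncol$\\
Unit upper $U$ & $\nlog=\nrow$\\
$LJL^*$, for $A=A^*$ & $\rrow(A)\le\min\{p+\rlog(A_-),\ q+\rlog(A_+)\}$\\
\bottomrule
\end{tabular}
\caption{Existence of bounded time-invariant factors of a bounded symbol.}\label{tab:summary}
\end{table}

\section{Conclusion}

The nullity inequality for finite matrices has an exact counterpart for time-invariant systems with finitely many inputs and outputs. The nullities of the leading row and column blocks are counted over the field $\F$. The nullity of the leading principal block is replaced by the number of singular values that fail Szeg\H{o}'s condition. This settles the Douglas--Rudin problem for all bounded matrix symbols, singular or rectangular, and gives the least number of causal sources behind a cross-spectrum.

Elimination is replaced by Theorem~\ref{thm:system}, which reduces each of our factorization problems to linear algebra at a single frequency. Two questions remain open here. The extremal argument gives no procedure for computing the factors. And for prescribed sparsity patterns, our condition is only known to be necessary under the independence assumption of Corollary~\ref{cor:sparse}.

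\appendix
\section{Appendix}

Write $f^\sharp(z)=\overline{f(\bar z)}$, with entrywise conjugation. This operation conjugates the Fourier coefficients. So the blocks $A_k$ are real exactly when $A^\sharp=A$.

\begin{lemma}
If the blocks of $A$ are real, the factors in Theorems~\ref{thm:main}, \ref{thm:unit} and~\ref{thm:herm} can be chosen with real blocks.
\end{lemma}

\begin{proof}
Let $\T_+$ be the upper half circle. We first show that Lemma~\ref{lem:extreme} holds with $f=f^\sharp$ if its conclusion is required only on $\T_+$. On the lower half circle, redefine $\rho(z,x)=\rho(\bar z,\bar x)$ and $K(z)=K(\bar z)$. Run the proof in the real Hilbert space $\{f\in H^2(\C^N):f=f^\sharp\}$, with $E\subset\T_+$. In Step 2, replace $u_j$ by $u_j+(u_j-f)^\sharp$, where $\sharp$ acts in $z$ for each fixed $w$.

The two perturbations of $f$ have disjoint supports and mean zero in $w$. So $\rho(z,u_j)\le1$ still holds, and~\eqref{eq:gain} holds with $2\gamma$ in place of $\gamma$. The projection $P$ commutes with $\sharp$, so $g_j=g_j^\sharp$ and $g_j-u_j\to0$. An outer function whose modulus is invariant under $z\mapsto\bar z$ is fixed by $\sharp$. Step 3 therefore stays in the real space.

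The proofs of Lemma~\ref{lem:gauge}, Theorem~\ref{thm:system}(1) and Lemma~\ref{lem:product} now give functions fixed by $\sharp$, with their conclusions valid on $\T_+$. The quotient $f_1/O_{|g|}$ is bounded on all of $\T$ by symmetry.

In Lemma~\ref{lem:compress}, the space of relations $yA=0$ is invariant under $\sharp$. Hence so are $\mathcal M$ and $\mathcal M\ominus z\mathcal M$. The latter has an orthonormal basis of fixed vectors, which gives $\Theta=\Theta^\sharp$. Likewise $\Xi=\Xi^\sharp$. The resulting factors have real blocks and satisfy the required identities and bounds on $\T_+$. By symmetry they satisfy them on $\T$. Finally, the vectors $u$ in the proof of Theorem~\ref{thm:unit} can be taken real.
\end{proof}

\end{document}
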